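\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\opX}{\mathop{\mathsf{X}}}
\newcommand{\opF}{\mathop{\mathsf{F}}}
\newcommand{\opG}{\mathop{\mathsf{G}}}
\newcommand{\opY}{\mathop{\mathsf{Y}}}
\newcommand{\opO}{\mathop{\mathsf{O}}}
\newcommand{\opH}{\mathop{\mathsf{H}}}
\newcommand{\opU}{\mathbin{\mathsf{U}}}
\newcommand{\opS}{\mathbin{\mathsf{S}}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\false}{\mathsf{false}}
\newcommand{\last}{\mathit{last}}
\newcommand{\recu}{\forall\exists}
\newcommand{\pers}{\exists\forall}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Seen}{\mathrm{Seen}}
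\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Cell}{\mathrm{Cell}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\new}{\mathrm{new}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\hit}{\mathrm{hit}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{Rearranging Prefix Quantifiers in LTLf+:\\ Trivial, Exponential, or Impossible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logics LTLf+ and PPLTL+ describe infinite traces by Boolean combinations of finite-trace formulas placed under the prefix quantifiers of the safety-progress hierarchy. The combination, which we call the skeleton, becomes the winning condition in synthesis, and the laws of the hierarchy often allow a simpler one. We determine the cost of replacing any fixed skeleton by any other. In PPLTL+, every possible replacement has linear cost. In LTLf+, the cost is linear if the replacement only plugs in constants and uses the distributive laws of the quantifiers. Every other possible replacement has worst-case cost $2^{\Theta(n)}$, where size counts distinct subformulas and the number of atoms may grow with $n$. Over three atoms the lower bound is $2^{\Omega(n/\log n)}$. In particular, LTLf+ pays this price for merging a conjunction of two guarantee or two recurrence formulas, for saving even one of $k$ quantifiers, and for Manna and Pnueli's reactivity normal form. The lower bound holds for target skeletons with any number of quantifiers. Its proof combines the aperiodicity of LTLf with a sunflower argument.
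\end{abstract}

\section{Introduction}

In \emph{reactive synthesis}, a temporal specification is turned into a game, and a winning strategy is the desired program \citep{PR89}. For LTL, the construction of the game traditionally passes through the determinization of B\"uchi automata. \citet{ADRV24} proposed two logics that avoid this step, LTLf+ and PPLTL+. A formula $\Phi$ of the finite-trace logic LTLf (resp.\ PPLTL) may be required to hold on some prefix ($\exists\Phi$), on all prefixes ($\forall\Phi$), on infinitely many prefixes ($\recu\Phi$), or on almost all prefixes ($\pers\Phi$). Boolean combinations of such requirements express all LTL properties. The logics now have synthesis tools \citep{HZPWDP25,DHHP26}, algorithms for MDPs \citep{DLSWY25}, and, in the case of LTLf+, a direct translation from LTL \citep{WPDV26}.

Synthesis treats the two layers of a formula differently. The finite-trace formulas become DFAs, whose product is the arena. The quantifiers and the Boolean connectives above them, which we call the \emph{skeleton}, become the winning condition. The skeleton thus decides whether one has to solve a reachability game, a B\"uchi game, or a general Emerson-Lei game, and with how many labels.

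The \emph{safety-progress hierarchy} of \citet{MP90}, from which the quantifiers are taken, has many laws for simplifying skeletons. A conjunction of guarantee properties ($\exists$) is a guarantee property, and a conjunction of recurrence properties ($\recu$) is a recurrence property. Every guarantee property is a recurrence property. Every LTL property has a \emph{reactivity normal form} $\bigwedge_h(\recu\alpha_h\lor\pers\beta_h)$. These laws concern expressive power, so they hold in both logics. Only a few of them, such as $\exists\Phi_1\lor\exists\Phi_2\equiv\exists(\Phi_1\lor\Phi_2)$, come with an evident rewriting of LTLf+ formulas.

\emph{How far can the skeleton of an LTLf+ formula be simplified without an exponential blow-up? We show that, in the worst case, the evident rewritings are the only ones.}

Our main result is a rigidity theorem (Theorem~\ref{thm:rigid}). For large $n$ and $k\le n$, we give $k$ LTLf formulas of length $O(kn)$, over $O(kn)$ atoms, with the following property. Combine them by any skeleton $f$, and take any equivalent LTLf+ formula with at most $2^n$ subformulas. Then $f$ can be obtained from the skeleton of that formula by substituting constants and disjunctions for its variables. No assumption is made on the second skeleton. Thus the laws listed above all have exponential cost in LTLf+, and for each fixed $k$, formulas with $k$ quantifiers are exponentially more succinct than formulas with $k-1$, even on properties that need only one. It also follows that the factorial growth in the Emerson-Lei to parity conversion of \citet{ADRV24} cannot be avoided by a polynomial-size rewriting of the formula, as long as the conversion depends only on the winning condition.

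We match the lower bound, for fixed skeletons and with shared subformulas counted once. This gives a complete classification (Theorem~\ref{thm:tri}): a change of skeleton in LTLf+ is either trivial, or costs $2^{\Theta(n)}$, or is impossible. In PPLTL+, every possible change has linear cost.

\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. Logarithms are binary.

\paragraph{Logics}
A \emph{word} is a sequence of sets of atoms, and a \emph{trace} is a non-empty word. \emph{Prefixes} are always finite and non-empty. LTLf \citep{DV13} has the connectives $\lnot,\land$, strong next $\opX$, and until $\opU$, and is evaluated at the first position of a finite trace. PPLTL has yesterday $\opY$ and since $\opS$ instead, and is evaluated at the last position. We use the abbreviations $\opF,\opG$, their past versions $\opO,\opH$, and $\last=\lnot\opX\true$. The two logics define the same finite-trace properties, and these are recognized by DFAs \citep{DDFR20}. An LTLf+ (resp.\ PPLTL+) formula is a Boolean combination of formulas $\exists\Phi$, $\forall\Phi$, $\recu\Phi$, $\pers\Phi$ with $\Phi$ in LTLf (resp.\ PPLTL), interpreted as in the introduction. Two such formulas are \emph{equivalent} ($\equiv$) if the same infinite traces satisfy them.

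\paragraph{Size and Length}
The \emph{length} of a formula is the number of nodes of its syntax tree. The \emph{size} of a formula, or of a family of formulas, is its number of distinct subformulas. In our lower bounds, the given formula has small length and every suitable equivalent has large size. Hence they hold under either measure.

\paragraph{Types}
Let $\Gamma$ be a set of at most $s$ LTLf formulas that is closed under subformulas. The \emph{type} $\tp(w)\subseteq\Gamma$ of a finite trace $w$ is the set of formulas of $\Gamma$ that $w$ satisfies. The following facts are standard (a proof is in the supplement).

\begin{lemma}\label{lem:types}
Let $u$ be a finite word, and let $v,w$ be finite traces.
\begin{enumerate}
\item $\tp(uw)$ depends only on $u$ and on $m=\tp(w)$. We denote it by $u\cdot m$.
\item $\tp(v^ew)=\tp(v^sw)$ for all $e\ge s$.
\end{enumerate}
\end{lemma}

\section{Skeletons}

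A \emph{skeleton} over $(I,J)$ is a function $f:2^I\times2^J\to\{\true,\false\}$, where $I$ and $J$ are disjoint finite sets of \emph{variables}, not both empty. For a family $\Phi=(\Phi_i)_{i\in I\cup J}$ of finite-trace formulas, $f[\Phi]$ denotes a Boolean combination that holds on an infinite trace $\tau$ iff
\[
f\bigl(\{i\in I:\tau\models\exists\Phi_i\},\ \{j\in J:\tau\models\recu\Phi_j\}\bigr)=\true .
\]
We read $\forall\varphi$ as $\lnot\exists\lnot\varphi$, and $\pers\varphi$ as $\lnot\recu\lnot\varphi$. Then every formula $\Psi$ has the form $f[\Phi]$, with one variable for each quantified subformula, and the size of $\Phi$ is at most that of $\Psi$. Throughout, $f$ is a skeleton over $(I,J)$ and $g$ is a skeleton over $(I',J')$.

Call a map $\pi$ between finite power sets \emph{additive} if $\pi(X\cup X')=\pi(X)\cup\pi(X')$ for all $X,X'$. Equivalently, it has the form $\pi(X)=Z_0\cup\bigcup_{i\in X}Z_i$, where $Z_0$ need not be empty.

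\begin{definition}
We say that $f$ is a \emph{projection} of $g$ if there are additive maps $\pi:2^I\to2^{I'}$ and $\pi':2^J\to2^{J'}$ with $f(X,Y)=g(\pi(X),\pi'(Y))$ for all $X,Y$.

We say that $g$ \emph{can express} $f$ if the PPLTL+ formula $f[(p_i)_{i\in I\cup J}]$, where the $p_i$ are distinct atoms, is equivalent to $g[\Phi']$ for some family $\Phi'$.
\end{definition}

In words, a projection replaces each variable of $g$ by a constant, or by a disjunction of variables of $f$ of the same kind. Projections give the trivial rewritings.

\begin{proposition}\label{prop:trivial}
Fix $f$ and $g$ such that $f$ is a projection of $g$. In both logics, for every $\Phi$ of size $n$ there is a $\Phi'$ of size $n+O(1)$ with $f[\Phi]\equiv g[\Phi']$.
\end{proposition}

\begin{proof}
For $z\in I'$, let $\Phi'_z$ be $\true$ if $z\in\pi(\emptyset)$, and $\bigvee\{\Phi_i:z\in\pi(\{i\})\}$ otherwise. For $z\in J'$, do the same with $\pi'$. Both $\exists$ and $\recu$ commute with constants and with finite disjunctions.
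\end{proof}

\begin{example}
A conjunction of two variables is not a projection of a single variable. Nevertheless, a single variable of the same kind can express it, as PPLTL+ has the following laws \citep[cf.][]{MP90}:
\[
\exists\Phi_1\land\exists\Phi_2\equiv\exists(\opO\Phi_1\land\opO\Phi_2),\qquad
\recu\Phi_1\land\recu\Phi_2\equiv\recu\bigl(\Phi_2\land\opY(\lnot\Phi_2\opS\Phi_1)\bigr).
\]
These laws evaluate $\Phi_1$ and $\Phi_2$ on shorter prefixes. The temporal operators of LTLf pass to suffixes instead, so the laws have no direct counterpart in LTLf+.
\end{example}

\section{The Lower Bound}

\begin{theorem}[Rigidity]\label{thm:rigid}
There is a constant $n_0$ such that the following holds whenever $n\ge n_0$ and $1\le k=|I\cup J|\le n$. There is a family $\Phi=(\Phi_i)_{i\in I\cup J}$ of LTLf formulas, each of length $O(kn)$, such that for every skeleton $f$ over $(I,J)$, every skeleton $g$, and every LTLf family $\Phi'$ of size at most $2^n$,
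\[
f[\Phi]\equiv g[\Phi']\quad\text{implies that $f$ is a projection of $g$.}
\]
The family uses $O(kn)$ atoms. There is also such a family over three atoms, with formulas of length $O(kn\log n)$.
\end{theorem}

The idea is as follows. A trace starts with a table that assigns labels to some addresses, and then repeats a list of $t$ addresses forever. The formula $\Phi_i$ holds when the current address has label $i$. By Lemma~\ref{lem:types}, all that $\Phi'$ learns about the part of a prefix after the table is its type, which we view as a short message sent to the table. By the same lemma, the number of messages sent infinitely often is only linear in $t$. A short message can certify only a few addresses of the list, whereas the list has quadratically many pairs of addresses. So most pairs are never certified together, and labels placed on such a pair act independently. The work lies in making this exact, since $g$ may use negation and may have very many variables.

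\subsection{A lemma on tables and lists}

Let $s$ be an integer, and let $\Lambda$ be a set of $\ell\le\log s$ \emph{labels}. Put $t=s^7$ and $q=t^{2\ell+5}$. The \emph{addresses} for $(s,\Lambda)$ are the elements of $[t]\times[q]$, and \emph{column} $j$ is the set $\{j\}\times[q]$. A \emph{list} is a set with exactly one address from each column, and $\cT$ is the set of all lists. A \emph{table} is a partial function $S$ from addresses to $\Lambda$. We write $S(T)$ for the set of labels of the addresses in $T$. For a set-valued function $c$, we write $c(W)=\bigcup_{m\in W}c(m)$.

\begin{lemma}\label{lem:core}
The following holds for all $s$ above an absolute constant, and all $\Lambda$ with $|\Lambda|\le\log s$. Let $\cM$ be a set of at most $2^s$ \emph{messages}. For each list $T$, let $M(T)\subseteq\cM$ have at most $st$ elements. Let $\cF$ be a family of at most $2^s$ subsets of $\cT$. Then there are a table $S$ and a list $T^\circ$ with the following property.

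For every $B\in\cF$ that contains $T^\circ$, and every $c:\cM\to2^\Gamma$ with $|\Gamma|\le s$, there are lists $T_X\in B$, for $X\subseteq\Lambda$, such that $S(T_X)=X$ and the map $X\mapsto c(M(T_X))$ is additive.
\end{lemma}

The proof is in the supplement. The table is chosen before $B$ and $c$, which will let us apply the lemma twice on the same trace without circularity.

\subsection{The formulas}

Let $s=2^n$ and $\hat s=s^{12}$. We use the addresses for $(s,J)$ and, disjointly, the addresses for $(\hat s,I)$. There are $2^{O(kn)}$ in total, so we can identify them with distinct subsets of $[N]$, for some $N=O(kn)$. We need three kinds of \emph{commands}, each a single letter:
\[
\mathit{reset}=\{\mathit{rst}\},\qquad
\mathit{entry}(a,i)=\{\mathit{ent}_i\}\cup\{b_h:h\in a\},\qquad
\mathit{query}(a)=\{\mathit{qry}\}\cup\{b_h:h\in a\}.
\]
For $i\in I\cup J$, define
\[
\Phi_i=\opF(\last\land\mathit{qry})\land
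\opF\Bigl(\mathit{ent}_i\land\opG\lnot\mathit{rst}\land\bigwedge_{h\in[N]}\bigl(b_h\leftrightarrow\opF(\last\land b_h)\bigr)\Bigr).
\]
The proof uses only the following two properties. The supplement gives commands and formulas over three atoms that have them as well.
\begin{enumerate}
\item[(P1)] Every query is a trace with at most $s$ letters.
\item[(P2)] Let $w_0$ be a finite word, $e$ a finite concatenation of entries, and $\sigma$ an infinite concatenation of queries. A prefix of $w_0\,\mathit{reset}\,e\,\sigma$ that is longer than $w_0$ satisfies $\Phi_i$ iff it ends at the end of a command $\mathit{query}(a)$ of $\sigma$ such that $\mathit{entry}(a,i)$ occurs in $e$.
\end{enumerate}
For a list $T$, let $\enc T$ be the concatenation of the queries of its addresses, in column order. For a table $S$, let $\enc S$ be a concatenation of all the commands $\mathit{entry}(a,S(a))$.

\subsection{Proof of Theorem~\ref{thm:rigid}}

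Suppose $f[\Phi]\equiv g[\Phi']$. Let $\Gamma$ be the set of subformulas of $\Phi'$, with $|\Gamma|\le s$, and let $\cM$ be the set of types of finite traces. For a word $w$, let $\Seen(w)$ be the set of formulas of $\Gamma$ that hold on some prefix of $w$. Let $\Rec(w)$ be the set of those that hold on infinitely many prefixes. We construct traces $\tau_{X,Y}$, for $X\subseteq I$ and $Y\subseteq J$, in four steps.

\paragraph{Step 1.}
Call a word \emph{quiet} if none of its prefixes satisfies any $\Phi_i$ with $i\in I$. The empty word is quiet. Choose a quiet finite word $w_0$ with $|\Seen(w_0)|$ maximal. Then
\begin{equation}\label{eq:sat}
\Seen(w)=\Seen(w_0)\quad\text{for every quiet finite or infinite extension $w$ of $w_0$.}
\end{equation}

\paragraph{Step 2.}
We choose two tables. First, apply Lemma~\ref{lem:core} to $(s,J)$, with $\cF=\{\cT\}$ and
\[
M(T)=\{\tp(\enc T^s\rho):\rho\text{ is a prefix of }\enc T\}.
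\]
By (P1), $|M(T)|\le st$. By Lemma~\ref{lem:types}, $M(T)$ consists exactly of the types taken by infinitely many prefixes of $\enc T^\omega$. Let $S$ be the resulting table.

Second, apply Lemma~\ref{lem:core} to $(\hat s,I)$, whose lists we denote by $R$. The messages of $R$ are
\[
\hat M(R)=\{\tp(\rho):\rho\text{ is a prefix of }\enc R\},
\]
and (P1) again gives the required bound on their number. The family consists of the sets
\[
B_\theta=\{R:\enc R\cdot m=\theta(m)\text{ for all $m$ in the domain of $\theta$}\},
\]
where $\theta$ ranges over the partial functions from $\cM$ to $\cM$ that are defined on at most $2s^{10}$ types. There are at most $(4^s+1)^{2s^{10}}\le2^{\hat s}$ such functions. Let $\hat S$ and $R^\circ$ be the resulting table and list. Put $u=w_0\,\mathit{reset}\,\enc S\enc{\hat S}$.

\paragraph{Step 3.}
In the first application, take $c(m)=(u\enc{R^\circ})\cdot m$. We get lists $T_Y$, for $Y\subseteq J$, such that $S(T_Y)=Y$ and the following map is additive:
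\begin{equation}\label{eq:rec}
Y\mapsto c(M(T_Y))=\Rec\bigl(u\enc{R^\circ}\enc{T_Y}^\omega\bigr).
\end{equation}

\paragraph{Step 4.}
Let $V$ be the set of types of all prefixes of all the traces $\enc{T_Y}^\omega$. By Lemma~\ref{lem:types},
\[
|V|\le2^{|J|}(s+1)st\le2s^{10}.
\]
Define $\theta(m)=\enc{R^\circ}\cdot m$ for $m\in V$, so that $R^\circ\in B_\theta$. In the second application, take $B=B_\theta$ and $\hat c(m)=u\cdot m$. We get lists $R_X\in B_\theta$, for $X\subseteq I$, such that $\hat S(R_X)=X$ and $X\mapsto\hat c(\hat M(R_X))$ is additive. Define
\[
\tau_{X,Y}=u\,\enc{R_X}\,\enc{T_Y}^\omega .
\]

We now evaluate both formulas on these traces. Recall that $w_0$ is quiet and that the two sets of addresses are disjoint. By (P2), $\tau_{X,Y}\models\exists\Phi_i$ iff $i\in X$ (for $i\in I$), and $\tau_{X,Y}\models\recu\Phi_j$ iff $j\in Y$ (for $j\in J$). So $f[\Phi]$ has the value $f(X,Y)$ on $\tau_{X,Y}$.

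Let $\rho$ be a prefix of $\enc{T_Y}^\omega$. Since $R_X\in B_\theta$, the type of $u\enc{R_X}\rho$ equals that of $u\enc{R^\circ}\rho$, for every $X$. This has two consequences. First, $\Rec(\tau_{X,Y})$ is the set in \eqref{eq:rec}. Second, $u\enc{R_X}\rho$ has the same type as a prefix of the quiet trace $\tau_{\emptyset,Y}$, so by \eqref{eq:sat} this type is contained in $\Seen(w_0)$. The same holds for the prefixes of $u$. Only the prefixes that end in $\enc{R_X}$ remain, and therefore
\[
\Seen(\tau_{X,Y})=\Seen(w_0)\cup\hat c(\hat M(R_X)).
\]
Thus $\Seen(\tau_{X,Y})$ is an additive function of $X$ alone, and $\Rec(\tau_{X,Y})$ is an additive function of $Y$ alone. Hence the maps
\[
\pi(X)=\{z\in I':\Phi'_z\in\Seen(\tau_{X,Y})\},\qquad
\pi'(Y)=\{z\in J':\Phi'_z\in\Rec(\tau_{X,Y})\}
\]
are well defined and additive. The value of $g[\Phi']$ on $\tau_{X,Y}$ is $g(\pi(X),\pi'(Y))$, and it must equal $f(X,Y)$. So $f$ is a projection of $g$. \qed

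\subsection{Consequences for the safety-progress hierarchy}

In each item below, an equivalent formula of the stated form exists by the laws of the hierarchy.

\begin{corollary}\label{cor:laws}
Fix $k\ge2$. For all large $n$, there are LTLf+ formulas of length $O(n)$, or of length $O(n\log n)$ over three atoms, as follows.
\begin{enumerate}
\item A formula $\exists\Phi_1\land\dots\land\exists\Phi_k$ such that every equivalent formula with fewer than $k$ quantified subformulas has size greater than $2^n$. The same holds for conjunctions of $\recu$ formulas, for disjunctions of $\forall$ formulas, and for disjunctions of $\pers$ formulas.
\item A formula $\pers\Phi_1\lor\pers\Phi_2$ such that every equivalent formula $\bigwedge_h(\recu\alpha_h\lor\pers\beta_h)$, with any number of conjuncts, has size greater than $2^n$.
\item A formula $\exists\Phi_1$ such that every equivalent formula that uses only the quantifiers $\recu$ and $\pers$ has size greater than $2^n$.
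\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem~\ref{thm:rigid}.

(1) Suppose that the conjunction of the variables $[k]$ is a projection of $g$, by an additive map $\pi$. For each $i$ we have $\pi([k])\ne\pi([k]\setminus\{i\})$. So $\pi(\{i\})$ has an element that lies in no other $\pi(\{i'\})$, and $g$ has at least $k$ variables. The claims on disjunctions follow by negation.

(2) The satisfying assignments of the skeleton of a reactivity normal form are closed under binary union, and projections inherit this property. The skeleton ``$Y\ne\{1,2\}$'' does not have it.

(3) If $I'=\emptyset$, then no projection of $g$ depends on its first argument.
\end{proof}

The synthesis algorithm of \citet{ADRV24} gives a formula with $k$ quantified subformulas an Emerson-Lei condition with $k$ labels. This condition is the skeleton, with the variables of the $\forall$ formulas complemented, applied to the set of labels seen infinitely often. It is converted into a parity condition by a product with $k!\,k$ states. Rewriting the formula first does not avoid factorial growth.

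\begin{corollary}
For all large $n$, there is an LTLf+ formula of length $O(n^4)$ with the following property. For every equivalent formula of size at most $2^n$, every deterministic parity automaton that reads sets of labels and recognizes its Emerson-Lei condition has at least $n!$ states.
\end{corollary}

\begin{proof}
Take $I=\emptyset$, $J=[n]$, and let $f$ say that $|Y|$ is even. This function has a Boolean formula of length $O(n^2)$. Theorem~\ref{thm:rigid} gives $\pi$ and $\pi'$. Replace each letter $j\in[n]$ by the set $\pi'(\{j\})$, together with the fixed labels prescribed by $\pi(\emptyset)$. This turns the given automaton into one with the same states that accepts a word in $[n]^\omega$ iff an even number of letters occur infinitely often. A deterministic parity automaton for a Muller condition has at least as many states as the Zielonka tree of the condition has leaves \citep{CCF21}. Here the children of a set with at least two elements are its subsets with one element fewer, so there are $n!$ leaves.
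\end{proof}

\section{Matching Upper Bounds}

Every possible change of skeleton needs only a little information about earlier prefixes. For a family $\Phi$ and a finite trace $w$, let $P_i$ be the set of lengths of the proper prefixes of $w$ that satisfy $\Phi_i$. Put $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The \emph{summary} of $w$ consists of the truth values of the following statements, for all $i,j\in I\cup J$:
\[
w\models\Phi_i,\qquad P_i\ne\emptyset,\qquad \max P_i>\max P_j,\qquad \min P_i<\min P_j .
\]
The next two propositions are proved in the supplement.

\begin{proposition}\label{prop:summary}
If $g$ can express $f$, then there are Boolean functions $\gamma_z$ of the summary, for $z\in I'\cup J'$, such that $f[\Phi]\equiv g[\Phi']$ whenever each $\Phi'_z$ defines $\gamma_z$ of the summary for $\Phi$.
\end{proposition}

\begin{proposition}\label{prop:define}
If $\Phi$ is an LTLf family of size $n$, then the statements in the summary are defined by an LTLf family of size $2^{O(n)}$.
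\end{proposition}

Putting the results together, we get the classification.

\begin{theorem}\label{thm:tri}
Fix skeletons $f$ and $g$. Given $\Phi$ of size at most $n$, consider the least size of a family $\Phi'$, in the same logic, with $f[\Phi]\equiv g[\Phi']$.
\begin{enumerate}
\item If $f$ is a projection of $g$, this size is at most $n+O(1)$ in both logics.
\item If $g$ can express $f$ but $f$ is not a projection of $g$, this size is at most $n+O(1)$ in PPLTL+, and its worst case in LTLf+ is $2^{\Theta(n)}$. For LTLf+ over three atoms, the worst case lies between $2^{\Omega(n/\log n)}$ and $2^{O(n)}$.
\item If $g$ cannot express $f$, then in both logics there is a $\Phi$ for which no $\Phi'$ exists.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is Proposition~\ref{prop:trivial}. Item 3 holds by definition, since LTLf and PPLTL are equally expressive. In item 2, the lower bounds follow from Theorem~\ref{thm:rigid}, and the upper bound for LTLf+ from Propositions~\ref{prop:summary} and~\ref{prop:define}. For PPLTL+, use Proposition~\ref{prop:summary} and define the four kinds of statements by
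\[
\Phi_i,\qquad \opY\opO\Phi_i,\qquad \opY\bigl(\lnot\Phi_j\opS(\Phi_i\land\lnot\Phi_j)\bigr),\qquad \opY\opO(\Phi_i\land\opH\lnot\Phi_j).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:pp}
In contrast to Corollary~\ref{cor:laws}(2), every PPLTL+ formula has a reactivity normal form of polynomial size, even when the skeleton is not fixed (see the supplement).
\end{remark}

\section{Related Work}

\citet{ADRV24} establish the expressive power of their logics through the laws of the hierarchy, and set aside the blow-up that these may involve. \citet{DHHP26} record the distributive laws for $\exists$ and $\forall$, and treat the other Boolean combinations on automata. \citet{HZPWDP25} give synthesis algorithms whose cost depends on the number and kind of quantifiers. Which skeletons can express which is governed by the chains and superchains of \citet{W79}. Proposition~\ref{prop:summary} is an adaptation of his argument, combined with latest appearance records \citep{GH82}.

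The closest lower bounds compare different formalisms. \citet{BLTVW23} show that B\"uchi automata for $\forall\Phi$ can be doubly exponential. \citet{EVW02}, \citet{M03} and \citet{AGGMM23} prove exponential gaps between logics by bounding the size of automata, and our comparison of addresses with one end of the trace comes from that line of work. Arguments of that kind would suffice for Corollary~\ref{cor:laws}(3). They do not appear to give the other two items, since automata for a conjunction or disjunction of two properties are only polynomially larger than automata for the properties themselves. We know of no earlier lower bound for changing the skeleton within LTLf+.

Lemma~\ref{lem:core} is related to work on the Boolean hierarchy in communication complexity \citep{HR88}, and in particular to the lifting theorem of \citet{PSW19}. In that setting, a conjunction of two nondeterministic protocols is again a nondeterministic protocol, because witnesses can be paired. Our finer classification comes from the bound on the number of messages per list, which rules out pairing. Sunflowers are due to \citet{ER60}, and were used for lifting by \citet{LMMPZ22}. Lemma~\ref{lem:sun} below is a routine form of the sunflower lemma, and Lemma~\ref{lem:prune} is in the spirit of \citet{F83}. The proof of Proposition~\ref{prop:define} uses two familiar devices: ordering runs by age \citep{P07}, and describing a two-state reset automaton by a single temporal operator \citep{M10}.

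\section{Conclusion}

In PPLTL+, the laws of the safety-progress hierarchy are cheap rewriting rules. In LTLf+, every change of skeleton other than a projection has exponential worst-case cost. So the free Boolean structure of LTLf+ is needed for succinctness, and so are the quantifiers $\exists$ and $\forall$, although neither is needed for expressive power. This supports the practice of simplifying winning conditions on automata, after the finite-trace formulas have been compiled.

Our lower bound concerns logical equivalence, and does not apply to reductions that add atoms and preserve only realizability. Two questions remain open. One is whether the upper bound $2^{O(n)}$ also holds for length. The other is whether rigidity holds when LTLf is replaced by LDLf, for which the second part of Lemma~\ref{lem:types} fails.

\begin{thebibliography}{99}
\small

\bibitem[Aminof et~al.(2024)]{ADRV24}
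Aminof, B.; De Giacomo, G.; Rubin, S.; and Vardi, M.~Y. 2024.
LTLf+ and PPLTL+: Extending LTLf and PPLTL to Infinite Traces. arXiv:2411.09366. Also in \emph{IJCAI} 2025.

\bibitem[Artale et~al.(2023)]{AGGMM23}
Artale, A.; Geatti, L.; Gigante, N.; Mazzullo, A.; and Montanari, A. 2023.
LTL over Finite Words Can Be Exponentially More Succinct Than Pure-Past LTL, and vice versa. In \emph{TIME}.

\bibitem[Bansal et~al.(2023)]{BLTVW23}
Bansal, S.; Li, Y.; Tabajara, L.~M.; Vardi, M.~Y.; and Wells, A. 2023.
Model Checking Strategies from Synthesis over Finite Traces. In \emph{ATVA}.

\bibitem[Casares et~al.(2021)]{CCF21}
Casares, A.; Colcombet, T.; and Fijalkow, N. 2021.
Optimal Transformations of Games and Automata Using Muller Conditions. In \emph{ICALP}.

\bibitem[De Giacomo et~al.(2020)]{DDFR20}
De Giacomo, G.; Di Stasio, A.; Fuggitti, F.; and Rubin, S. 2020.
Pure-Past Linear Temporal and Dynamic Logic on Finite Traces. In \emph{IJCAI}.

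\bibitem[De Giacomo et~al.(2026)]{DHHP26}
De Giacomo, G.; Hagemeier, C.; Hausmann, D.; and Piterman, N. 2026.
Symbolic Synthesis for LTLf+ Obligations. arXiv:2604.18532.

\bibitem[De Giacomo et~al.(2025)]{DLSWY25}
De Giacomo, G.; Li, Y.; Schewe, S.; Weinhuber, C.; and Yu, P. 2025.
Solving MDPs with LTLf+ and PPLTL+ Temporal Objectives. arXiv:2505.17264.

\bibitem[De Giacomo and Vardi(2013)]{DV13}
De Giacomo, G.; and Vardi, M.~Y. 2013.
Linear Temporal Logic and Linear Dynamic Logic on Finite Traces. In \emph{IJCAI}.

\bibitem[Erd\H{o}s and Rado(1960)]{ER60}
Erd\H{o}s, P.; and Rado, R. 1960.
Intersection Theorems for Systems of Sets. \emph{J. London Math. Soc.}, 35.

\bibitem[Etessami et~al.(2002)]{EVW02}
Etessami, K.; Vardi, M.~Y.; and Wilke, T. 2002.
First-Order Logic with Two Variables and Unary Temporal Logic. \emph{Inf. Comput.}, 179(2).

\bibitem[F\"uredi(1983)]{F83}
F\"uredi, Z. 1983.
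On Finite Set-Systems Whose Every Intersection Is a Kernel of a Star. \emph{Discrete Math.}, 47.

\bibitem[Gurevich and Harrington(1982)]{GH82}
Gurevich, Y.; and Harrington, L. 1982.
Trees, Automata, and Games. In \emph{STOC}.

\bibitem[Halstenberg and Reischuk(1988)]{HR88}
Halstenberg, B.; and Reischuk, R. 1988.
Relations between Communication Complexity Classes. In \emph{Structure in Complexity Theory}.

\bibitem[Hausmann et~al.(2025)]{HZPWDP25}
Hausmann, D.; Zhu, S.; Parretti, G.; Weinhuber, C.; De Giacomo, G.; and Piterman, N. 2025.
Emerson-Lei and Manna-Pnueli Games for LTLf+ and PPLTL+ Synthesis. arXiv:2508.14725.

\bibitem[Lovett et~al.(2022)]{LMMPZ22}
Lovett, S.; Meka, R.; Mertz, I.; Pitassi, T.; and Zhang, J. 2022.
Lifting with Sunflowers. In \emph{ITCS}.

\bibitem[Maler(2010)]{M10}
Maler, O. 2010.
On the Krohn-Rhodes Cascaded Decomposition Theorem. In \emph{Essays in Memory of Amir Pnueli}, LNCS 6200.

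\bibitem[Manna and Pnueli(1990)]{MP90}
Manna, Z.; and Pnueli, A. 1990.
A Hierarchy of Temporal Properties. In \emph{PODC}.

\bibitem[Markey(2003)]{M03}
Markey, N. 2003.
Temporal Logic with Past is Exponentially More Succinct. \emph{Bull. EATCS}, 79.

\bibitem[Pitassi et~al.(2019)]{PSW19}
Pitassi, T.; Shirley, M.; and Watson, T. 2019.
Nondeterministic and Randomized Boolean Hierarchies in Communication Complexity. \emph{ECCC}, TR19-043.

\bibitem[Piterman(2007)]{P07}
Piterman, N. 2007.
From Nondeterministic B\"uchi and Streett Automata to Deterministic Parity Automata. \emph{Log. Methods Comput. Sci.}, 3(3).

\bibitem[Pnueli and Rosner(1989)]{PR89}
Pnueli, A.; and Rosner, R. 1989.
On the Synthesis of a Reactive Module. In \emph{POPL}.

\bibitem[Wagner(1979)]{W79}
Wagner, K. 1979.
On $\omega$-Regular Sets. \emph{Inf. Control}, 43(2).

\bibitem[Weinhuber et~al.(2026)]{WPDV26}
Weinhuber, C.; Prokop, M.; De Giacomo, G.; and Vardi, M.~Y. 2026.
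Infinite Trace Objectives with Finite Trace Techniques: Translating LTL to LTLf+. arXiv:2608.02454.

\end{thebibliography}

\clearpage
\appendix

\section{Supplement to ``Preliminaries''}

\subsection{Proof of Lemma~\ref{lem:types}}

Enumerate $\Gamma$ as $\psi_1,\psi_2,\dots$, with every formula after its proper subformulas. The semantics, together with the law $\alpha\opU\beta\equiv\beta\lor(\alpha\land\opX(\alpha\opU\beta))$, gives the following for every letter $a$ and finite trace $w$.
\begin{itemize}
\item[$(\dagger)$] The value of $\psi_h$ on $aw$ is a function of $a$ and of the values of $\psi_1,\dots,\psi_h$ on $w$. This function is monotone in the value of $\psi_h$.
\end{itemize}
The first item follows by induction on $u$.

For the second item, we show by induction on $h$ that the values of $\psi_1,\dots,\psi_h$ on $v^ew$ are the same for all $e\ge h$. Assume this for $h-1$. By $(\dagger)$, there is a single monotone function that, for all $e\ge h-1$, maps the value of $\psi_h$ on $v^ew$ to its value on $v^{e+1}w$. A monotone function on $\{0,1\}$ is constant or the identity. In both cases the value is the same for all $e\ge h$. \qed

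\section{Supplement to ``The Lower Bound''}

\subsection{Proof of Lemma~\ref{lem:core}}

Recall that $\ell\le\log s$, $t=s^7$, $q=t^{2\ell+5}$ and $|\cT|=q^t$. All estimates assume that $s$ is large. Put $K=t^{2\ell+3}$, so that $q\ge2Kt$. A \emph{sunflower} is a set of $K$ lists whose pairwise intersections all equal one set $C$, its \emph{kernel}. The \emph{petal} of a member $T$ is $T\setminus C$. The petals are pairwise disjoint.

\begin{lemma}\label{lem:sun}
Let $1\le D\le t$. Every $\Delta\subseteq\cT$ with $|\Delta|>2^{-D}q^t$ contains a sunflower whose kernel has fewer than $D$ addresses.
\end{lemma}

\begin{proof}
For a set $C$ of addresses, let $\Delta_C=\{T\in\Delta:C\subseteq T\}$. Choose $C$ to maximize $|\Delta_C|(Kt)^{|C|}$. Comparing with the empty set gives
\[
|\Delta|\le|\Delta_C|(Kt)^{|C|}\le q^{t-|C|}(Kt)^{|C|}\le2^{-|C|}q^t .
\]
So $\Delta_C\ne\emptyset$ and $|C|<D\le t$. By maximality, each address outside $C$ lies in at most $|\Delta_C|/(Kt)$ members of $\Delta_C$. If fewer than $K$ members have been selected, they have fewer than $Kt$ addresses outside $C$, and so some member of $\Delta_C$ avoids all of these. That member is new, since $|C|<t$. Repeating this yields a sunflower with kernel $C$.
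\end{proof}

\begin{lemma}[Pruning]\label{lem:prune}
Let $G\subseteq\cT$, and let $\mathcal H$ be a finite family of pairs $(A,D)$ with $A\subseteq\cT$ and $1\le D\le t$. There is a set $G'\subseteq G$, with $|G\setminus G'|\le q^t\sum_{(A,D)\in\mathcal H}2^{-D}$, such that for every $(A,D)\in\mathcal H$, every list in $A\cap G'$ belongs to a sunflower contained in $A\cap G'$ whose kernel has fewer than $D$ addresses.
\end{lemma}

\begin{proof}
Start with $G$. While some list in the current set violates the condition for some pair, delete this list and charge it to that pair. The lists charged to $(A,D)$ contain no sunflower whose kernel has fewer than $D$ addresses: the first member of such a sunflower to be deleted would not have violated the condition. By Lemma~\ref{lem:sun}, at most $2^{-D}q^t$ lists are charged to $(A,D)$.
\end{proof}

Intuitively, the kernel of a sunflower around $T$ inside $A$ holds the addresses of $T$ that membership in $A$ may certify. All other addresses can be exchanged without leaving $A$. We first fix a collection of such sunflowers, and only then choose the table.

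\paragraph{Step 1: Levels.}
A \emph{basic set} is a set
\[
B[W]=\{T\in B:W\subseteq M(T)\},
\]
where $B\in\cF$, $W\subseteq\cM$ and $|W|\le s+1$. We regard it as given together with $B$ and $W$, and call it \emph{short} if $|W|\le s$. There are at most $2^s(2^s+1)^{s+1}\le2^{2s^2}$ basic sets.

We define sets of lists $G_0\supseteq G_1\supseteq\dots\supseteq G_{s+1}$, each by an application of Lemma~\ref{lem:prune}. For every pair $(A,D)$ used to obtain $G_a$, and every $T\in A\cap G_a$, we \emph{fix} a sunflower containing $T$ as provided by that lemma. We denote its kernel by $\ker_a(A,T)$. Note that $\ker_a(A,T)\subseteq T$.

The set $G_0$ is obtained by pruning $\cT$ with all basic sets, each with $D=3s^2$. Now suppose that $G_a$ has been defined, with $a\le s$. For a short basic set $A=B[W]$, a list $T\in A\cap G_a$, and a column $j$, define the \emph{bundle}
\[
N_a(A,T,j)=\{m\in M(T):\ker_a(B[W\cup\{m\}],T)\text{ meets column }j\}.
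\]
The sizes of the $t$ bundles of $T$ sum to at most $st\cdot3s^2$. Call $j$ \emph{light} for $(a,A,T)$ if its bundle has at most $6s^3$ messages. Then at least $t/2$ columns are light.

For a set $E$ of at most $\ell$ light columns, the \emph{cell} $\Cell_a(A,T,E)$ consists of the lists $T'\in A\cap G_a$ such that, for every $j\in E$, the list $T'$ has the same address in column $j$ as $T$, and $N_a(A,T',j)=N_a(A,T,j)$. A cell is determined by $A$ and by at most $\ell$ pairs, each consisting of an address and a set of at most $6s^3$ messages. So the number of distinct cells of level $a$ is at most
\[
2^{2s^2}\bigl(1+tq(2^s+1)^{6s^3}\bigr)^{\ell}=2^{O(s^4\log s)}\le2^{s^5}.
\]
We obtain $G_{a+1}$ by pruning $G_a$ with all basic sets, each with $D=3s^2$, and all cells of level $a$, each with $D=2s^5$. A set that is both a basic set and a cell is treated separately in its two roles.

Altogether, at most $(s+2)(2^{-s^2}+2^{-s^5})q^t<q^t$ lists are deleted. Choose any $T^\circ\in G_{s+1}$.

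\paragraph{Step 2: Placements.}
Consider a sunflower fixed for a short basic set $A$ at level $a+1$, where $0\le a\le s$. Let $C$ be its kernel and $T$ any of its members. A \emph{placement} for $T$ is a family $(j_i)_{i\in\Lambda}$ of distinct columns that are light for $(a,A,T)$, are disjoint from $C$, and satisfy the following for all $X\subseteq\Lambda$ and all $i\in\Lambda\setminus X$:
\begin{equation}\label{eq:place}
\ker_{a+1}\bigl(\Cell_a(A,T,\{j_h:h\in X\}),\,T\bigr)\text{ does not meet column }j_i .
\end{equation}
These kernels are defined, because $T$ lies in $G_{a+1}$ and in each of its own cells.

A placement exists. Indeed, at least $t/2-3s^2\ge t/4$ light columns are disjoint from $C$. Draw the $j_i$ from them uniformly and independently. The kernel in \eqref{eq:place} meets fewer than $2s^5$ columns, and it is determined by $(j_h)_{h\in X}$, which is independent of $j_i$. So the probability that two columns coincide, or that some instance of \eqref{eq:place} fails, is at most
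\[
\frac4t\bigl(\ell^2+\ell\,2^\ell\cdot2s^5\bigr)=O\Bigl(\frac{\log s}{s}\Bigr)<1 .
\]
We fix a placement for each member of each such sunflower.

\paragraph{Step 3: The table.}
Choose $S$ at random. Independently for each address, assign each label with probability $t^{-2}$, and no label with probability $1-\ell t^{-2}$. A set of addresses is \emph{unlabeled} if none of them has a label. We require the following.
\begin{enumerate}
\item[(R0)] The list $T^\circ$ is unlabeled.
\item[(R1)] Every fixed sunflower has a member whose petal is unlabeled.
\item[(R2)] Every sunflower considered in Step 2 has a member, with placement $(j_i)_{i\in\Lambda}$, whose petal has label $i$ in column $j_i$ for each $i\in\Lambda$, and has no other labeled address.
\end{enumerate}
A given set of at most $t$ addresses is unlabeled with probability at least $1-\ell/t>1/2$. So (R0) fails with probability less than $1/2$. Moreover, a given petal is as required in (R1), or as required in (R2), with probability at least $t^{-2\ell}/2$. The petals of a sunflower are disjoint, so each of these two requirements fails for a given sunflower with probability at most $\exp(-Kt^{-2\ell}/2)=\exp(-t^3/2)$. There are at most $(s+2)\cdot2\cdot2^{s^5}q^t\le2^{t^2}$ fixed sunflowers. By the union bound, some table $S$ satisfies all the requirements. Fix it.

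\paragraph{Step 4: The lists.}
Now let $B\in\cF$ contain $T^\circ$, and let $c$ be given. Write $Z(T)=c(M(T))$. For $0\le a\le s+1$, define
\[
z_a=\max\{|Z(T)|:T\in B\cap G_a\text{ is unlabeled}\}.
\]
This is defined by (R0). Since $s\ge z_0\ge\dots\ge z_{s+1}\ge0$, there is an $a\le s$ with $z_a=z_{a+1}$. Choose an unlabeled $T^-\in B\cap G_{a+1}$ such that $Z_0:=Z(T^-)$ has $z_a$ elements. Choose $W\subseteq M(T^-)$ with $|W|\le s$ and $c(W)=Z_0$, and put $A=B[W]$. We claim:
\begin{itemize}
\item[$(*)$] If $T\in A\cap G_a$, $m\in M(T)$, and $\ker_a(B[W\cup\{m\}],T)$ is unlabeled, then $c(m)\subseteq Z_0$.
\end{itemize}
Indeed, (R1) then gives an unlabeled list $T'\in B[W\cup\{m\}]\cap G_a$. It satisfies $Z(T')\supseteq Z_0\cup c(m)$ and $|Z(T')|\le z_a=|Z_0|$.

The sunflower fixed for $A$ and $T^-$ at level $a+1$ has an unlabeled kernel. By (R2), it has a member $T^*\in A\cap G_{a+1}$, with placement $(j_i)_{i\in\Lambda}$, that has label $i$ in column $j_i$ for each $i$ and has no other labeled address. Put $N_i=N_a(A,T^*,j_i)$.

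Let $X\subseteq\Lambda$ and $Q_X=\Cell_a(A,T^*,\{j_i:i\in X\})$. The kernel $\ker_{a+1}(Q_X,T^*)$ is a subset of $T^*$. It meets column $j_i$ for $i\in X$, since all lists in $Q_X$ agree there. It misses column $j_i$ for $i\notin X$, by \eqref{eq:place}. So (R1) gives a list $T_X\in Q_X\subseteq B$ that has label $i$ in column $j_i$ for each $i\in X$ and has no other labeled address. In particular, $S(T_X)=X$.

Since $T_X\in Q_X$, we have $W\subseteq M(T_X)$, and $N_a(A,T_X,j_i)=N_i$ for $i\in X$. Let $m\in M(T_X)$ lie in none of these bundles. Then $\ker_a(B[W\cup\{m\}],T_X)$ misses every column $j_i$ with $i\in X$. Hence it is unlabeled, and $c(m)\subseteq Z_0$ by $(*)$. We conclude that
\[
Z(T_X)=Z_0\cup\bigcup_{i\in X}c(N_i),
\]
which is additive in $X$. This completes the proof of Lemma~\ref{lem:core}. \qed

\subsection{The formulas over three atoms}

Encode the seven symbols $\mathtt0,\mathtt1,\mathtt b,\mathtt e,\mathtt q,\mathtt r,\#$ by distinct valuations of three atoms. Let $\mathrm{bin}(\cdot)$ be a fixed-width binary code, of width $O(\log n)$, for the labels and for the elements of $[N]$. For an address $a\subseteq[N]$, let $\mathrm{code}(a)$ be the concatenation of the words $\mathtt b\,\mathrm{bin}(h)$ for $h\in a$. The commands are
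\[
\mathit{reset}=\mathtt r,\qquad
\mathit{entry}(a,i)=\mathtt e\,\mathrm{bin}(i)\,\mathrm{code}(a)\,\#,\qquad
\mathit{query}(a)=\mathtt q\,\mathrm{code}(a)\,\#.
\]
A query has $O(n^2\log n)$ letters, so (P1) holds for large $n$.

For a word $v=v_1\cdots v_d$, let $\mathit{at}(v)=v_1\land\opX(v_2\land\opX(\cdots v_d))$. Define
\begin{align*}
\beta_h&=\lnot\#\opU\mathit{at}(\mathtt b\,\mathrm{bin}(h)),\qquad\qquad
\mathit{fin}=\mathtt q\land\opG\lnot\mathtt r\land\bigl(\lnot\#\opU(\#\land\last)\bigr),\\
\Phi_i&=\opF\mathit{fin}\land\opF\Bigl(\mathit{at}(\mathtt e\,\mathrm{bin}(i))\land\opG\lnot\mathtt r\land\bigwedge_{h\in[N]}\bigl(\beta_h\leftrightarrow\opF(\mathit{fin}\land\beta_h)\bigr)\Bigr).
\end{align*}
At the start of a complete entry or query with address $a$, the formula $\beta_h$ holds iff $h\in a$. On a prefix as in (P2), $\mathit{fin}$ holds exactly at the start of a query of $\sigma$ that ends where the prefix ends. This gives (P2). The length of $\Phi_i$ is $O(N\log n)=O(kn\log n)$.

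\section{Supplement to ``Matching Upper Bounds''}

The summary of $w$ determines the set
\[
\hit(w)=\{j\in J:\max P_j\ge\max P_i\text{ for some }i\in J\text{ with }w\models\Phi_i\}.
\]
It has the usual property of a latest appearance record.

\begin{lemma}\label{lem:hit}
Let $\tau$ be an infinite trace, and let $Y=\{j\in J:\tau\models\recu\Phi_j\}$. Then $\hit(w)\subseteq Y$ for almost all prefixes $w$ of $\tau$, and $\hit(w)=Y$ for infinitely many.
\end{lemma}

\begin{proof}
Say that $j\in J$ \emph{occurs} at a prefix if $\Phi_j$ holds on it. From some point on, only elements of $Y$ occur, and each of them has already occurred later than all elements of $J\setminus Y$. From then on $\hit(w)\subseteq Y$, which also settles the case $Y=\emptyset$. Otherwise, at any later point, take an $i\in Y$ whose latest occurrence is the oldest. At the next occurrence of $i$ we have $\hit(w)=Y$.
\end{proof}

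\subsection{Proof of Proposition~\ref{prop:summary}}

Suppose $f[(p_i)]\equiv g[\Theta]$. Identify letters with subsets of $I\cup J$, and let $\mathcal D$ be the product of DFAs for the formulas $\Theta_z$.

A \emph{history} is a chain $\eta=(X_0,\dots,X_r)$ with $\emptyset=X_0\subsetneq\dots\subsetneq X_r\subseteq I$. We define a finite trace $w_\eta$ by induction on $r$. Take the trace of the history $(X_0,\dots,X_{r-1})$, or the empty word if $r=0$. Append the letter $X_r$. Then append a finite word over $2^J$ that maximizes the cardinality of
\[
V_\eta=\{z\in I':\text{some prefix of }w_\eta\text{ satisfies }\Theta_z\}.
\]
Extending a history can only enlarge $V_\eta$. On every infinite continuation of $w_\eta$ over $2^J$, the first argument of $f$ is $X_r$ and, by maximality, the first argument of $g$ is $V_\eta$.

Next, we construct a monotone map $\mu_\eta:2^J\to2^{J'}$ such that
\begin{equation}\label{eq:mu}
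g(V_\eta,\mu_\eta(Y))=f(X_r,Y)\quad\text{for all }Y\subseteq J.
\end{equation}
Let $\alt(Y)$ be the largest number of changes in the value of $f(X_r,\cdot)$ along an increasing chain from $\emptyset$ to $Y$. The function $\alt$ is monotone. For $d=\alt(J)$, choose a chain $\emptyset=Y_0\subsetneq\dots\subsetneq Y_d$ along which the value changes at every step. Then $f(X_r,Y)=f(X_r,Y_{\alt(Y)})$ for all $Y$.

Let $\mathcal D_e$ be the restriction of $\mathcal D$ to the letters contained in $Y_e$. Choose a bottom strongly connected component $C_d$ of $\mathcal D_d$ that is reachable in $\mathcal D_d$ from the state reached on $w_\eta$. For $e=d-1,\dots,0$, choose a bottom strongly connected component $C_e\subseteq C_{e+1}$ of $\mathcal D_e$. Let $Z_e$ be the set of $z\in J'$ such that some state of $C_e$ is final for $\Theta_z$. Then $Z_0\subseteq\dots\subseteq Z_d$. Some continuation of $w_\eta$ over $2^J$ reaches $C_e$, and from then on takes exactly the transitions of $\mathcal D_e$ in $C_e$, each infinitely often. On this trace the assumed equivalence gives $g(V_\eta,Z_e)=f(X_r,Y_e)$. So $\mu_\eta(Y)=Z_{\alt(Y)}$ is monotone and satisfies \eqref{eq:mu}.

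Now let $\Phi$ be any family. As a finite trace $w$ is read, the set of $i\in I$ such that $\Phi_i$ has held on some prefix grows from $\emptyset$. Its distinct values form a history $\eta(w)$, which is determined by the summary of $w$. For $z\in I'$, let $\gamma_z$ say that $z\in V_{\eta(w)}$. For $z\in J'$, let $\gamma_z$ say that $z\in\mu_{\eta(w)}(\hit(w))$.

Consider an infinite trace on which $f[\Phi]$ has the arguments $(X,Y)$. Along its prefixes, $\eta(w)$ is extended finitely often and then stays equal to a history $\eta$ that ends in $X$. So the first argument of $g$ is $V_\eta$. By Lemma~\ref{lem:hit} and monotonicity, the second argument is $\mu_\eta(Y)$. Now apply \eqref{eq:mu}. \qed

\subsection{Proof of Proposition~\ref{prop:define}}

Enumerate the subformulas of $\Phi$ as $\psi_1,\dots,\psi_n$, with every formula after its proper subformulas. Let $w=w_0\cdots w_L$. For $x\le y$, let $\tp_h(x,y)\in\{0,1\}^h$ list the values of $\psi_1,\dots,\psi_h$ on $w_x\cdots w_y$. The vector $\tp_h(x,x)$ depends only on $w_x$. By $(\dagger)$, for $x<y$ we have
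\[
\tp_h(x,y)=\delta_h(w_x,\tp_h(x+1,y)),
\]
where $\delta_h$ is computable in polynomial time, and its last output bit is monotone in its last input bit.

\paragraph{Blocks and tracks.}
The \emph{$h$-blocks at $x$} are the classes of $\{x,\dots,L-1\}$ under equality of $\tp_h(x,\cdot)$. Number them $E_{h,1}(x),E_{h,2}(x),\dots$ by decreasing maximum, and pad with empty sets up to index $2^n$.

A non-empty block $E_{h,r'}(x+1)$ is contained in some $E_{h,r}(x)$, and $r\le r'$. Indeed, the maxima of the $r-1$ earlier blocks at $x$ exceed $\max E_{h,r'}(x+1)$, and they are the maxima of distinct blocks at $x+1$.

The \emph{tracks} are the following set-valued functions of $x$. The only track of level $0$ is $H_0(x)=\{x,\dots,L-1\}$. The tracks of level $h\ge1$ are
\[
H_{h,r,b}(x)=\{y\in E_{h-1,r}(x):\text{the last bit of }\tp_h(x,y)\text{ is }b\},\qquad r\in[2^n],\ b\in\{0,1\}.
\]
At each $x$, the non-empty tracks of level $h$ are exactly the $h$-blocks. Order the tracks by increasing $h$, then by decreasing $r$, then by $b$. The \emph{record of level $h$} at $x$ consists of the bits
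\[
H(x)\ne\emptyset,\qquad \max H(x)>\max H'(x),\qquad \min H(x)<\min H'(x)
\]
for all tracks $H,H'$ of level at most $h$, together with the value of $\tp_h(x,\cdot)$ on each non-empty track of level $h$.

By induction on $h$, we define each bit of the record by an LTLf formula evaluated at $x$. Each level adds $2^{O(n)}$ subformulas, with a constant that does not depend on $h$. Since size counts shared subformulas once, we may apply Boolean circuits of size $2^{O(n)}$ to atoms and to formulas $\varphi$ and $\opX\varphi$, where $\varphi$ is already defined.

\paragraph{A recurrence for tracks.}
We claim that, for every track $H$ and every $x<L$,
\begin{equation}\label{eq:track}
H(x)\setminus\{x\}=\bigcup_{G\in\Sel_H(x)}G(x+1),
\end{equation}
where $\Sel_H(x)$ contains no track later than $H$. Let $\new_H(x)$ say that $x\in H(x)$.

For $H_0$, take $\Sel_{H_0}=\{H_0\}$, and note that $\new_{H_0}$ is true. Now let $H=H_{h,r,b}$. If $E_{h-1,r}(x)$ is empty, select nothing. Otherwise, $E_{h-1,r}(x)\setminus\{x\}$ is the union of those blocks $E_{h-1,r'}(x+1)$ whose vector is sent by $\delta_{h-1}(w_x,\cdot)$ to the vector of $E_{h-1,r}(x)$. All of them have $r'\ge r$. On each of them, $\delta_h$ updates the last bit by a monotone function, which leaves three cases.
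\begin{itemize}
\item The function is the identity. Select $H_{h,r',b}$.
\item The function is the constant $b$. Select the track of level $h-1$ that equals this block at $x+1$.
\item The function is the constant $1-b$. Select nothing.
\end{itemize}
This proves \eqref{eq:track}. The vector of $H(x)$, if this set is non-empty, is that of $E_{h-1,r}(x)$ followed by $b$. Also, $\new_H(x)$ holds iff $E_{h-1,r}(x)$ is non-empty and its vector followed by $b$ equals $\tp_h(x,x)$. So $\Sel_H(x)$, $\new_H(x)$ and the vector of $H(x)$ are computable in time $2^{O(n)}$ from $w_x$ and the records of level $h-1$ at $x$ and $x+1$. Hence they are given by circuits of size $2^{O(n)}$.

\paragraph{Defining the record.}
All tracks are empty at $L$, so the three kinds of bits are false there. For $x<L$, equation \eqref{eq:track} gives the following, where $G$ ranges over $\Sel_H(x)$ and $G'$ over $\Sel_{H'}(x)$.
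\begin{enumerate}
\item $H(x)\ne\emptyset$ iff $\new_H(x)$ holds or some $G(x+1)$ is non-empty.
\item $\max H(x)>\max H'(x)$ iff either $H(x)\ne\emptyset$ and $H'(x)=\emptyset$, or some non-empty $G(x+1)$ has $\max G(x+1)>\max G'(x+1)$ for all $G'$.
\item $\min H(x)<\min H'(x)$ iff $\new_{H'}(x)$ fails, and either $\new_H(x)$ holds or some non-empty $G(x+1)$ has $\min G(x+1)<\min G'(x+1)$ for all $G'$.
\end{enumerate}
Treat the new bits of the first kind in the order of the tracks. Then treat the new comparisons in the lexicographic order of the pairs $(H,H')$. Each bit $\beta(x)$ then depends only on formulas already defined and, monotonically, on $\beta(x+1)$. Let $\varphi_0$ and $\varphi_1$ be the formulas obtained by substituting $\false$ and $\true$ for $\beta(x+1)$. For $x<L$ we have
\[
\beta(x)=\varphi_0(x)\lor\bigl(\varphi_1(x)\land\beta(x+1)\bigr).
\]
Thus $\beta$ is defined by $\varphi_1\opU(\varphi_0\land\lnot\last)$. There are $2^{O(n)}$ bits, and each needs $2^{O(n)}$ new subformulas. This completes the induction.

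Finally, $\{e-1:e\in P_i\}$ is the union of the sets $H(0)$, over the non-empty tracks $H$ of level $n$ whose vector makes $\Phi_i$ true. One union has a larger maximum than another iff some non-empty member of the first has a larger maximum than all members of the second, and likewise for smaller minima. So every statement in the summary is given by a circuit of size $2^{O(n)}$ over $\Phi$ and the record of level $n$ at position $0$. \qed

\subsection{Proof of Remark~\ref{rem:pp}}

Replace each $\exists\Phi_i$ by $\recu\opO\Phi_i$, so that $I=\emptyset$. Then
\[
f[\Phi]\equiv\bigwedge_{d=0}^{|J|}\Bigl(\recu\bigl(|\hit|>d\bigr)\lor\pers\bigl(|\hit|\ne d\lor f(\emptyset,\hit)\bigr)\Bigr).
\]
Indeed, let $Y$ be as in Lemma~\ref{lem:hit}. The conjuncts with $d<|Y|$ hold by their first disjunct, and those with $d>|Y|$ by their second. The conjunct with $d=|Y|$ holds iff $f(\emptyset,Y)$ is true. The finite-trace conditions are circuits of polynomial size over the PPLTL formulas for the summary, because the Boolean part of the given formula is a circuit for $f$. \qed

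\end{document}
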